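\documentclass[preprint,10pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{Stieltjes and Hamburger moment completions in several variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A pattern of specified moments is completable if positive definiteness of the fully specified principal Hankel submatrices guarantees a representing measure. We characterize all finite completable patterns for the Stieltjes problem on $[0,\infty)^n$, for every $n$. They are assembled from arithmetic progressions, the patterns of symmetric $3\times3$ and $4\times4$ matrices, and a family of patterns indexed by directed graphs. For the Hamburger problem on $\R^n$ we characterize the finite completable patterns that consist of even moments, and those that are closed under division of monomials.
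\end{abstract}

\end{frontmatter}

\section{Introduction}

The \emph{moment sequence} of a positive measure $\mu$ on $\R^n$ with finite moments is
\[
s_\alpha=\int x^\alpha\,\mathrm d\mu(x),\qquad \alpha\in\N_0^n .
\]
Its Hankel matrix $H=[s_{\alpha+\beta}]$ is positive semidefinite. If $\mu$ is supported in $[0,\infty)^n$, then so are the shifted matrices $H^\epsilon=[s_{\alpha+\beta+\epsilon}]$ for $\epsilon\in\{0,1\}^n$.

In a \emph{partial sequence} only some of the $s_\alpha$ are given. Their indices form its \emph{pattern}. All patterns in this paper are finite, and we often identify $\alpha$ with the monomial $x^\alpha$.

\begin{defn}
A pattern is \emph{Hamburger completable} if every partial sequence on it for which all fully specified principal submatrices of $H$ are positive definite extends to the moment sequence of a measure on $\R^n$. It is \emph{Stieltjes completable} if the same holds with the $2^n$ matrices $H^\epsilon$ in place of $H$ and with $[0,\infty)^n$ in place of $\R^n$.
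\end{defn}

Choi and Jafari \cite{CJ} studied the question of which patterns are Hamburger completable when $n=1$. They gave families of both kinds, with arithmetic progressions in a central role. In several variables the question also contains the positive definite matrix completion problem, Hilbert's problem on nonnegative forms and sums of squares, and the comparison of completely positive with doubly nonnegative matrices.

\begin{ex}
Specify the moments of
\[
1,\ x,\ x^2,\ x^3,\ x^4,\ y,\ y^2,\ y^3,\ y^4,\ xy
\quad\text{as}\quad
1,\ 0,\ 1,\ 0,\ 3,\ 0,\ 1,\ 1,\ 3,\ 1-\varepsilon ,
\]
where $0<\varepsilon<1/54$. The maximal fully specified principal submatrices of $H$ are indexed by $\{1,x,x^2\}$, $\{1,y,y^2\}$ and $\{1,x,y\}$. They are positive definite, and the graph of specified entries is chordal. However, a representing measure would give
\[
1=\int (y-x)(x^2+xy+y^2)\,\mathrm d\mu\le\sqrt{2\varepsilon}\cdot3\sqrt3<1 .
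\]
So this pattern is not Hamburger completable.
\end{ex}

\begin{ex}
By Theorem \ref{thm:main}, the monomials of degree at most three in $x,y$ do not form a Stieltjes completable pattern. The nine monomials
\[
xy,\ x^2y,\ xy^2,\qquad x,\ y,\ x^3,\ y^3,\ x^3y,\ xy^3
\]
do form one. The last six exponents are the reflections of the first three in one another.
\end{ex}

In this paper we determine all finite Stieltjes completable patterns in any number of variables. Section 2 contains the tools and a discussion of earlier work. In Section 3 we state the main result, Theorem \ref{thm:main}. A pattern is Stieltjes completable exactly when it is a disjoint union of faces, each built by joining basic patterns at single points and in independent directions. The basic patterns are arithmetic progressions, the patterns of symmetric matrices of order three and four, and reflection patterns like the one above. Sufficiency is proved in Section 3 and necessity in Section 4.

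In Section 5 we turn to the Hamburger problem. The main result settles all patterns of even moments and gives a necessary condition for every pattern. We then characterize the completable patterns that are closed under division (Theorem \ref{thm:lower}). We do not characterize Hamburger completability outside these two classes.

\section{Preliminaries}

For a pattern $P$ let $V_P=\{\alpha\in\N_0^n:2\alpha\in P\}$. Let $G_P$ be the graph on $V_P$ in which distinct $\alpha,\beta$ are adjacent when $\alpha+\beta\in P$. Its cliques index the fully specified principal submatrices of $H$. Let $S(P)\subset\R^P$ be the cone on which these submatrices are positive semidefinite. Let $M(P)\subset S(P)$ be the closed convex cone generated by the vectors $(x^p)_{p\in P}$ with $x\in(\R\setminus\{0\})^n$.

\begin{lem}\label{lem:dual}
The following are equivalent.
\begin{enumerate}
\item[(i)] $P$ is Hamburger completable.
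\item[(ii)] $S(P)=M(P)$.
\item[(iii)] Every nonnegative polynomial with support in $P$ is a sum of squares of polynomials whose supports are cliques of $G_P$.
\end{enumerate}
In this case every partial positive definite sequence on $P$ has a finitely atomic representing measure on $(\R\setminus\{0\})^n$. It also has a positive definite moment completion.
\end{lem}

\begin{proof}
Let $\gamma$ be the Gaussian moment sequence. The partial positive definite sequences form an open set, which contains $s+\varepsilon\gamma$ for all $s\in S(P)$ and $\varepsilon>0$. Hence (i) implies (ii). If (ii) holds, this open set lies in the interior of $M(P)$, so it consists of finite positive combinations of the generators. This gives (i). Applied to $s-\varepsilon\gamma$, it gives a positive definite completion of $s$. Finally, the two cones in (iii) are closed and are the duals of $M(P)$ and $S(P)$.
\end{proof}

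\begin{lem}\label{lem:convex}
If $P$ is Hamburger completable and $C\subset\R^n$ is convex, then $P\cap C$ is Hamburger completable.
\end{lem}

\begin{proof}
If $f=\sum g_i^2$, then the Newton polytope of $f$ contains that of each $g_i^2$ \cite{Rez}. Now use Lemma \ref{lem:dual}(iii).
\end{proof}

The substitution $x_i\mapsto x_i^2$ shows that $Q$ is Stieltjes completable if and only if $2Q$ is Hamburger completable. So both lemmas apply to the Stieltjes problem, for which we use the following language.

A \emph{triple} of $Q$ consists of points $a,c,b\in Q$ with $a\ne b$ and $a+b=2c$. We then call $a$ and $b$ \emph{adjacent}, or \emph{neighbors}, and we call $c$ a \emph{midpoint}. A \emph{clique} is a set of pairwise adjacent points, and a \emph{triangle} is a clique of three noncollinear points. Put
\[
S_+(Q)=\{s\in\R^Q:\ [s_{(a+b)/2}]_{a,b\in A}\succeq0\text{ for every clique }A\}.
\]
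The \emph{components} of $Q$ are the classes of the equivalence relation generated by lying in a common triple. We call $Q$ \emph{connected} if it has one component.

A \emph{face} of $Q$ is its intersection with a nonempty face of $\conv Q$, possibly $Q$ itself. A \emph{vertex} of $Q$ is a vertex of $\conv Q$. An \emph{atom} is a function $e^{\ell}\one_F$ on $Q$, where $\ell$ is affine and $\one_F$ is the indicator of a face.

The atoms are exactly the nonzero limits of functions $e^{\ell}$. Indeed, suppose that $e^{\ell_k}$ converges to a function with support $F$. After subtracting a convergent sequence of affine functions, $\ell_k$ vanishes on $F$ and tends to $-\infty$ off $F$, so $F$ is a face. The converse is clear. Hence every atom $u$ satisfies
\begin{equation}\label{eq:binomial}
u_au_b=u_cu_d\qquad\text{whenever } a+b=c+d .
\end{equation}
By Lemma \ref{lem:dual} and Carath\'eodory's theorem, \emph{$Q$ is Stieltjes completable if and only if every $s\in S_+(Q)$ is a finite sum of atoms.} In particular, this property is invariant under affine isomorphisms.

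We call the terms of any such sum \emph{the atoms of $s$}. A triple is \emph{tight} for $s$ if $s_as_b=s_c^2>0$. Matrices of rank one are extreme among positive semidefinite matrices, so
\begin{equation}\label{eq:tight}
\text{for each atom $u$ of $s$, the ratio $u/s$ is constant on every tight triple.}
\end{equation}

We will use the following known results.

\begin{thm}[\cite{GJSW}]\label{thm:chordal}
A partial positive definite matrix with specified diagonal and chordal graph has a positive definite completion.
\end{thm}

\begin{thm}[\cite{Dia,MM}]\label{thm:dia}
Every entrywise nonnegative positive semidefinite $k\times k$ matrix is a sum of matrices $xx^T$ with $x\ge0$ if and only if $k\le4$.
\end{thm}

\begin{thm}[{\cite[Theorem 6.3]{BSmV}; see also \cite[Theorem 2.1]{CPSV}}]\label{thm:hilbert}
Let $W$ be one of the sets of monomials
\begin{align}
&\{t^jy_i:\ 0\le i\le r,\ 0\le j\le d_i\},\qquad y_0=1,\ d_0\ge1,\label{eq:scroll}\\
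&\{1,x,y,x^2,xy,y^2,z_1,\dots,z_r\},\label{eq:veronese}
\end{align}
where $r\ge0$. Then every nonnegative polynomial with support in $\conv(2W)$ is a sum of squares of polynomials with support in $W$.
\end{thm}

In 1888, Hilbert settled the Hamburger patterns of all monomials up to a given even degree, in the form of Lemma \ref{lem:dual}(iii). Blekherman, Smith and Velasco \cite{BSmV} extended this to the set of all lattice points of a doubled lattice polytope. Grone, Johnson, S\'a and Wolkowicz \cite{GJSW} settled Hamburger patterns of quadratic monomials. Blekherman, Sinn and Velasco \cite{BSiV} obtained both results from one theorem about quadratic forms that are nonnegative on all real points of a variety. For the Stieltjes problem, patterns of quadratic monomials with all squares specified are settled by Theorem \ref{thm:dia} together with the theorem of Drew and Johnson \cite{DJ} on block-clique graphs.

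In one variable, Zalar \cite{Zal} solved the Hamburger problem for certain patterns with one or two gaps, and di Dio \cite{diDio} surveys the approach to gaps through Chebyshev systems. For trigonometric moments, the completable patterns were found by Johnson, Lundquist and N\ae vdal \cite{JLN} in one variable and by Bakonyi and N\ae vdal \cite{BN} in two.

Our joining operation generalizes the one in \cite{DJ}. Partitions of a support into faces were used by Murray, Chandrasekaran and Wierman \cite{MCW} to find supports on which certificates from the arithmetic-geometric mean inequality are exact; see also \cite{FdW}.

\section{Stieltjes Moment Completions}

In Sections 3 and 4, completable means Stieltjes completable.

\begin{defn}
The \emph{basic patterns} are the following.
\begin{enumerate}
\item[(a)] Arithmetic progressions with at least three terms.
\item[(b)] The sets $\Sigma_3$ and $\Sigma_4$. Here $\Sigma_k=\{(a_i+a_j)/2:1\le i\le j\le k\}$ for affinely independent points $a_1,\dots,a_k$, called its \emph{corners}.
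\item[(c)] The \emph{reflection patterns} $B\cup\{2f-e:(e,f)\in D\}$. Here the \emph{base} $B$ is affinely independent, and $D$ is a set of ordered pairs of distinct points of $B$. We require the multigraph on $B$ with one undirected edge for each pair in $D$ to be connected. A single point is allowed.
\end{enumerate}
If $p\in Q_1\cap Q_2$ and $\aff Q_1\cap\aff Q_2=\{p\}$, we call $Q_1\cup Q_2$ the \emph{wedge} of $Q_1$ and $Q_2$. A \emph{tree} is a pattern obtained from basic patterns by repeated wedges. A \emph{forest} is a pattern that is a disjoint union of some of its faces, each of which is a tree.
\end{defn}

The following is the main result of the paper.

\begin{thm}\label{thm:main}
A finite pattern $Q\subset\N_0^n$ is Stieltjes completable if and only if it is a forest.
\end{thm}

By Lemma \ref{lem:dual} it has an equivalent form for polynomials.

\begin{cor}
A finite set $Q\subset\N_0^n$ is a forest if and only if every polynomial with support in $Q$ that is nonnegative on $[0,\infty)^n$ is a sum of terms $x^\epsilon g^2$ with $\epsilon\in\{0,1\}^n$ and $\epsilon+\supp g+\supp g\subset Q$.
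\end{cor}

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:main}]
Arithmetic progressions are completable by the classical solution of the truncated Stieltjes problem \cite{Sch}. By Theorem \ref{thm:dia}, $\Sigma_k$ is completable if and only if $k\le4$.

Let $s$ be partial positive definite on a reflection pattern. Choose an affine $\ell$ with $e^\ell=s$ on $B$. At a point $w=2f-e$ we have $s_w>s_f^2/s_e=e^{\ell(w)}$. Each such $w$ is a vertex, since its barycentric coordinate vector has the largest Euclidean norm in the pattern. Thus $s$ is the sum of $e^\ell$ and positive multiples of the atoms $\one_{\{w\}}$.

Let $s$ be partial positive definite on a wedge of completable patterns. By Lemma \ref{lem:dual}, $s=\sum_ie^{\ell_i}$ on $Q_1$ and $s=\sum_je^{\ell'_j}$ on $Q_2$. Let $\pi_1,\pi_2$ be the affine projections onto $\aff Q_1,\aff Q_2$ that collapse the other part to $p$. Then
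\[
s=\frac1{s_p}\sum_{i,j}e^{\ell_i\circ\pi_1+\ell'_j\circ\pi_2}.
\]
So trees are completable. Finally, an atom of a face of $Q$, extended by zero, is an atom of $Q$. Hence forests are completable.
\end{proof}

For the converse we need some properties of trees. A bridge of its multigraph exhibits a reflection pattern as a wedge of a triple $\Sigma_2$ and two smaller reflection patterns. A progression with four terms is a reflection pattern without bridges. Hence every tree with more than one point is a repeated wedge of \emph{blocks} of two kinds:
\begin{itemize}
\item \emph{simplex blocks} $\Sigma_2,\Sigma_3,\Sigma_4$;
\item \emph{rigid blocks}, which are progressions with at least five terms and bridgeless reflection patterns with $|B|\ge2$.
\end{itemize}
The \emph{tips} of a rigid block are the two ends of the progression, or the points outside the base. There are at least two. A tip is an end of a triple and is not a midpoint in the block. Its removal leaves the block connected.

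\begin{lem}\label{lem:tree}
\begin{enumerate}
\item[(i)] The direction space of a tree is the direct sum of those of its blocks. Distinct points $x,y$ are joined by a unique \emph{chain} $x=p_0,\beta_1,p_1,\dots,\beta_r,p_r=y$ of distinct points and distinct blocks with $p_{j-1},p_j\in\beta_j$. The nonzero components of $y-x$ are the steps $p_j-p_{j-1}$. The affine hull of $\beta_1\cup\dots\cup\beta_r$ contains no other point of the tree.
\item[(ii)] Every triple of a tree lies in a block, and so does every clique with at least two points. In $\Sigma_k$ only corners are adjacent. In a reflection pattern the only adjacent pairs are $e$ and $2f-e$ with $(e,f)\in D$.
\item[(iii)] In a forest, the plane of a triangle contains exactly six points. If two triangles share two points, then their third points are adjacent.
\item[(iv)] If $w$ is a tip of a bridgeless reflection pattern $\beta$, then every decomposition of $\one_\beta+\one_{\{w\}}$ into atoms contains a multiple of $\one_{\{w\}}$.
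\end{enumerate}
\end{lem}

\begin{proof}
By induction on the number of wedges, the sum of the direction spaces is direct and the incidence graph of points and blocks is connected and acyclic. This gives (i).

In a wedge, two of any three collinear points lie in the same part, and then so does the third. Hence triples lie in blocks, and by acyclicity so do cliques. Write the points of $\Sigma_k$ as $e_i+e_j$ with unit vectors $e_i$, and use barycentric coordinates in a reflection pattern. Adjacent points are congruent modulo $2$. For $\Sigma_k$ this forces them to be corners. In a reflection pattern they are $2f-e$ and $2f'-e$ with $e,f,f'\in B$ and $f\ne f'$. Their midpoint $f+f'-e$ belongs to the pattern only if $e\in\{f,f'\}$. This proves (ii).

By (ii), every triangle consists of corners of a simplex block. Together with (i), this gives (iii).

In (iv), each atom is constant on $\beta\setminus\{w\}$ by \eqref{eq:tight}. This set contains the base, so the atom is a multiple of $\one_\beta$ or of $\one_{\{w\}}$.
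\end{proof}

\section{The Structure of Stieltjes Completable Patterns}

In this section we prove necessity in Theorem \ref{thm:main}. We say that $Q$ \emph{splits} if it is the union of two proper subsets with exactly one common point such that every triple lies in one of them.

\begin{lem}\label{lem:basic}
Let $Q$ be completable.
\begin{enumerate}
\item[(i)] If the support of a nonzero $s\in S_+(Q)$ is connected by tight triples, then $s$ is an atom.
\item[(ii)] Every component is a face. Every point that is not a midpoint is a vertex.
\item[(iii)] Every line meets $Q$ in an arithmetic progression.
\item[(iv)] If $Q$ is connected and $h(a)+h(b)=2h(c)$ for all triples, then $h$ is affine.
\item[(v)] If $Q$ is connected and splits, then it is a wedge of two smaller connected completable patterns.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) follows from \eqref{eq:tight}. For (ii), apply (i) to the indicator of the component or of the point. For (iv), apply it to $e^h$.

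Three consecutive points of $Q$ on a line form a completable pattern by Lemma \ref{lem:convex}. By (ii) they form a triple, which gives (iii).

In (v), any two affine functions on the parts that agree at the common point combine to an affine function, by (iv). So $Q$ is the wedge of the parts. They are connected, and they are completable by Lemma \ref{lem:convex}.
\end{proof}

We argue by induction on $|Q|$. A connected forest is a tree. So by Lemma \ref{lem:basic} we may assume for the rest of this section that
\begin{quote}
$Q$ is completable, connected and not collinear, $Q$ does not split, and every smaller completable pattern is a forest.
\end{quote}
We must show that $Q$ is a tree.

\begin{lem}\label{lem:triangle}
No point of $Q$ lies in the relative interior of the convex hull $\Delta$ of a triangle.
\end{lem}

\begin{proof}
Suppose that one does. By Lemma \ref{lem:tree}(iii), $Q\cap\Delta$ is not a forest, so $Q\subset\Delta$.

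Any other triangle misses a corner $w$ of $\Delta$. Then $Q\setminus\{w\}$ is a planar forest containing a triangle, so it is $\Sigma_3$. Thus $Q$ consists of the three corners of $\Delta$, the three midpoints of its sides, and one interior point. But then $Q\setminus\{w\}$ has at least four vertices, a contradiction.

So all cliques except the given triangle are collinear. Let $Z=Q\cap\partial\Delta$. On every clique the matrix of $\one_Z$ is diagonal or consists of ones, so $\one_Z\in S_+(Q)$. The sides are progressions with at least three terms, so $Z$ is connected. By Lemma \ref{lem:basic}(i), $Z$ is a face, which is impossible.
\end{proof}

For a vertex $v$, let $N=N(v)$ be its set of neighbors, and write $\bar a=(v+a)/2$ for $a\in N$. The triples containing $v$ are $v,\bar a,a$ with $a\in N$. The pattern $Q'=Q\setminus\{v\}$ is completable by Lemma \ref{lem:convex}, so it is a forest.

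If $|N|=1$, then $Q'$ is connected. Otherwise it would have two components. Both would be single points because $Q$ does not split, and $Q$ would be collinear.

\begin{lem}\label{lem:leaf}
If some vertex $v$ has exactly one neighbor $a$, then $Q$ is a reflection pattern.
\end{lem}

\begin{proof}
Let $\beta$ be a block of the chain from $\bar a$ to $a$ in the tree $Q'$, and let $p,q$ be the two chain points in $\beta$. Let $s\in S_+(\beta)$ with $s_p,s_q>0$. Extend $s$ to $Q'$ so that it is constant on every other block, and put $s_v=s_{\bar a}^2/s_a$. The result lies in $S_+(Q)$. By \eqref{eq:tight}, $s$ is therefore a sum of atoms $u$ of $\beta$ with
\begin{equation}\label{eq:ratio}
u_p/s_p=u_q/s_q .
\end{equation}
We claim that $\beta$ is a reflection pattern with a base containing $p$ and $q$.

Suppose that $\beta$ is a progression, indexed by $0,\dots,r$ with $r\ge4$. Take $s_j=1+2^j$. This sequence annihilates the polynomials $t^i(t-1)^2(t-2)^2$ for $0\le i\le r-4$, which are nonnegative on $[0,\infty)$. So its atoms are multiples of $(1)_j$ and $(2^j)_j$. Both occur, and they cannot both satisfy \eqref{eq:ratio}.

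If $\beta$ is a bridgeless reflection pattern, then neither $p$ nor $q$ is a tip, by Lemma \ref{lem:tree}(iv).

Suppose that $\beta=\Sigma_k$, and let $F(x)$ denote the smallest face containing $x$. We may assume $q\notin F(p)$. If $p\notin F(q)$, put $w=p$. Otherwise $p$ is a corner and $q$ is the midpoint of an edge at $p$. For $k=2$ this is the claim. For $k\ge3$ let $w$ be the midpoint of another edge at $p$. In both cases neither of $F(q),F(w)$ contains the other, so no face containing $q$ and $w$ lies in their union. Take $s=\one_{F(q)}+\one_{F(w)}$. An atom that is positive at $w$ is positive at $p$ and vanishes at $q$. This contradicts \eqref{eq:ratio} and proves the claim.

By Lemma \ref{lem:tree}(i), the union of the bases along the chain is affinely independent. It contains $\bar a$ and $a$. So the blocks of the chain and $v=2\bar a-a$ form a reflection pattern. There are no other blocks, since $Q$ does not split.
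\end{proof}

\begin{lem}\label{lem:disconnected}
If every vertex has at least two neighbors, then $Q\setminus\{v\}$ is disconnected for every vertex $v$.
\end{lem}

\begin{proof}
Suppose that $Q'=Q\setminus\{v\}$ is connected, hence a tree. For distinct $a,b\in N$ we have
\begin{equation}\label{eq:double}
a-b=2(\bar a-\bar b).
\end{equation}
By Lemma \ref{lem:tree}(i), the chains from $b$ to $a$ and from $\bar b$ to $\bar a$ use the same blocks, in the same or the reverse order. An inner block would contribute equal or opposite steps to the two chains, contrary to \eqref{eq:double}. So there are at most two blocks.

Suppose that there are two, and take their common point as the origin. If the orders agree, then $a=2\bar a$ and $v=0\in Q'$, which is false. So $a=-2\bar b$, $b=-2\bar a$ and $v=2\bar a+2\bar b$. In the plane with basis $\bar a,\bar b$, the pattern $Q$ consists of $v=(2,2)$ and points on the axes. Each axis carries a progression containing $-2,0,1$, and hence also $-1$. Keep only the points of this plane with both coordinates greater than $-2$. They form a completable pattern in which $v$ lies in no triple, while the component of the origin spans the plane. This contradicts Lemma \ref{lem:basic}(ii).

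Thus $a,b,\bar a,\bar b$ lie in one block. That block is determined by $a$ and $\bar a$, so it is the same for all pairs in $N$. Since $Q$ does not split, it equals $Q'$. It is not a progression, because $Q$ is not collinear. If it is $\Sigma_k$, then in the coordinates of Lemma \ref{lem:tree}, \eqref{eq:double} gives $a=2e_i$, $b=2e_j$ and $\bar a=e_i+e_l$ for some $l$. Then $v=2e_l\in Q'$, which is false.

So $Q'$ is a bridgeless reflection pattern. Each of its points is $2f-e$ with $e,f\in B$, where $e=f$ is allowed. By \eqref{eq:double} and parity, all $a\in N$ have the form $a=2f_a-e$ with the same $e$. Write $\bar a=2g_a-g'_a$. Then
\[
2g_a-g'_a-f_a=(v-e)/2\ne0 .
\]
The right side does not depend on $a$, and its only positive barycentric coordinate is at $g_a$. Hence $g_a=g$ and $g'_a+f_a$ do not depend on $a$. The $f_a$ are distinct, so
\[
N=\{a,b\},\qquad \bar a=2g-f_b,\qquad \bar b=2g-f_a .
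\]

Suppose that $a$ and $b$ are not adjacent. At least one of $\bar a,\bar b$ is a tip, say $\bar a$. Put $s=\one_{Q'}+\one_{\{\bar a\}}$ on $Q'$ and $s_v=4$. Then $s\in S_+(Q)$. By Lemma \ref{lem:tree}(iv), some atom has $u_{\bar a}>0$ and $u_a=0$. This contradicts \eqref{eq:binomial}.

Suppose that they are adjacent. By Lemma \ref{lem:tree}(ii) we may assume $a=e=f_a$. Then $g=(v+b+2a)/4$, so $v,a,b$ are collinear by Lemma \ref{lem:triangle}. Their line passes through $f_a$ and $f_b$. Since $Q$ is not collinear, some tip lies off this line. That tip is not a midpoint in $Q$ and has only one neighbor. By Lemma \ref{lem:basic}(ii) it is a vertex, contrary to the hypothesis.
\end{proof}

From now on we assume that every vertex has at least two neighbors.

Fix a vertex $v$ and a component $K$ of $Q'$. Since $K$ is a face of $Q'$, some affine function $g$ is zero on $K$ and positive on $Q'\setminus K$. Consider all $a\in N$ for which $\{a,\bar a\}$ meets $K$; there is at least one. Since $g(v)=2g(\bar a)-g(a)$, there are three possibilities.
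\begin{itemize}
\item If $g(v)<0$, then $\bar a\in K$ and $a\notin K$ for all such $a$. We call $K$ a \emph{front} of $v$.
\item If $g(v)>0$, then $a\in K$ and $\bar a\notin K$ for all such $a$. We call $K$ a \emph{back} of $v$. In this case $v\notin\aff K$.
\item If $g(v)=0$, then $a,\bar a\in K$ for all such $a$. This does not occur, since $Q'$ is disconnected and $Q$ does not split.
\end{itemize}
Thus each triple $v,\bar a,a$ joins a front to a back.

For a lattice point $m\notin N$ define
\[
\sigma^m_q=\exp\big(\lambda(\|q-m\|^2-\tfrac12)\big).
\]
As $\lambda\to\infty$, the matrix of $\sigma^m$ on any clique, scaled to unit diagonal, tends to the identity. So it is positive definite for large $\lambda$. On a clique contained in $N$ its least eigenvalue tends to infinity. On the other hand, $\sigma^m_m<1$. We always take $\lambda$ large.

If $a,b\in N$ are adjacent, then they lie in the same back and $v,a,b$ is a triangle. By Lemma \ref{lem:triangle}, their midpoint $m$ is not in $N$. Hence the function
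\begin{equation}\label{eq:test}
s=\sigma^m\text{ on the back containing $a,b$},\qquad s=1\text{ elsewhere}
\end{equation}
lies in $S_+(Q)$. Since $v+m=\bar a+\bar b$, its atoms satisfy $u_vu_m=u_{\bar a}u_{\bar b}$.

\begin{lem}\label{lem:back}
Every vertex $v$ has exactly one back $L_v$. The function $\eta_v$ that equals $2$ at $v$, $1$ on the fronts and $0$ on $L_v$ is affine.
\end{lem}

\begin{proof}
Suppose that there are several backs. Since $Q$ does not split at $v$, some front $K$ is joined to two backs $L$ and $L'$. Let $N_L=N\cap L$.

First, if $a\in N_L$ and $\bar a\in K$, then $a$ has no neighbor in $N$. Otherwise take such a neighbor $b$ and the function \eqref{eq:test}. The points $v$ and $\bar a$ are connected by tight triples, namely those in $K$ and one that joins $K$ to $L'$. So every atom has $u_v=u_{\bar a}$. If $u_{\bar b}>0$, then $u_v>0$, and hence $u_m=u_{\bar b}$. Summing over the atoms gives $s_m\ge s_{\bar b}=1$, which is false.

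Second, $\bar b\in K$ for all $b\in N_L$. To see this, let $s$ be $0$ on $K$, $\sigma^v$ on the backs other than $L$, and $1$ elsewhere. By the first step, $s\in S_+(Q)$. If some $b\in N_L$ has $\bar b\notin K$, then $v$ and $L$ are connected by tight triples. Take $a\in N_L$ with $\bar a\in K$. Every atom has $u_a=u_v$, and so $u_{\bar a}=u_v$. This contradicts $s_{\bar a}=0$ and $s_v=1$.

Now let $h$ be zero off $L$. On $L$ let it be an affine function that is nonnegative on $N_L$ and has exactly one zero there. By the first two steps, $e^h\in S_+(Q)$ and its tight triples connect $Q$. By Lemma \ref{lem:basic}(i), $h$ is affine. So all triples are tight, which forces $|N_L|=1$. Since $Q$ does not split, $L$ is a single point. It is a vertex with one neighbor, a contradiction.

The last assertion follows from Lemma \ref{lem:basic}(iv).
\end{proof}

\begin{lem}\label{lem:diamond}
If $x,y,z$ and $x',y,z$ are triangles in different planes, then $x$ and $x'$ are adjacent.
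\end{lem}

\begin{proof}
Suppose not. By Lemma \ref{lem:tree}(iii) and induction, $Q$ lies in the tetrahedron with vertices $x,y,z,x'$. Each of $\eta_x,\eta_y,\eta_z$ vanishes at the other three vertices. For $\eta_x(x')$ this holds because $x'$ and $y$ lie in the same component of $Q\setminus\{x\}$. So these functions are doubled barycentric coordinates. They take integer values, so $Q$ is $\Sigma_4$ without the midpoint of $x,x'$.

Assign the vectors $(1,0),(1,1),(0,1),(-1,1)$ to $x,y,z,x'$. Their inner products, omitting that of the first and last, define an element of $S_+(Q)$. A sum of atoms would complete this partial matrix to a positive semidefinite matrix with nonnegative entries. But the rows of $x$ and $x'$ are forced to be linear combinations of those of $y$ and $z$, so the missing entry must be $-1$.
\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{thm:main}]
By Lemma \ref{lem:leaf} only the present case remains. For any vertex $v$, the back $L_v$ is a tree with more than one point. Call a block of $L_v$ \emph{terminal} if it meets the other blocks in at most one point. Such a block exists.

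A terminal block is not rigid. Otherwise it has a tip $w$ that lies in no other block. Then $w$ is not a midpoint in $Q$, so it is a vertex. It is an end of a triple whose other two points lie in one component of $Q\setminus\{w\}$. This is impossible, since such a triple joins a front of $w$ to a back.

We next find a vertex whose neighbors form a clique. Take a terminal block of $L_v$ and a corner $w$ of it that lies in no other block. Let $J$ be the set of the other corners. Then $w$ is a vertex, and $N(w)$ is $J$ or $J\cup\{v\}$. If $N(w)$ is not a clique, then by Lemma \ref{lem:diamond}, $v$ is adjacent to $w$ and to no point of $J$. Let $K$ be the front of $w$ that contains $(w+v)/2$.
\begin{itemize}
\item Suppose that $K$ contains no point $(w+b)/2$ with $b\in J$. Then $\one_{Q\setminus K}\in S_+(Q)$, and $Q\setminus K$ is connected. So $Q\setminus K$ is a face. But it contains $w$ and $v$ and not their midpoint.
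\item Suppose that $K$ contains such a point. Let $h$ equal $\eta_v$ on $L_w$ and $0$ elsewhere. Then $e^h\in S_+(Q)$. The triple with ends $w,v$ is the only one that is not tight, and the others connect $Q$. This contradicts Lemma \ref{lem:basic}(i).
\end{itemize}
So $N(w)$ is a clique. Renaming, we may assume that $N=N(v)$ is a clique.

For distinct $a,b\in N$, the points $\bar a,\bar b$ lie in different fronts. Otherwise the atoms of \eqref{eq:test} satisfy $u_{\bar a}=u_{\bar b}$, and so $u_{\bar a}^2=u_vu_m$. The Cauchy--Schwarz inequality then gives $1=s_{\bar a}^2\le s_vs_m<1$.

Since $Q$ does not split, every front is therefore a single point, and $L_v$ equals the block that contains the clique $N$. This block is terminal, so it is some $\Sigma_k$. By Lemma \ref{lem:diamond}, all its corners belong to $N$. Hence $Q=\Sigma_{k+1}$, and $k+1\le4$ by Theorem \ref{thm:dia}.
\end{proof}

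\section{Hamburger Moment Completions}

\begin{cor}
If a finite pattern $P\subset\N_0^n$ is Hamburger completable and $V_P\neq\emptyset$, then $V_P$ is a forest. For $P\subset2\N_0^n$ the converse also holds.
\end{cor}

\begin{proof}
Extend a partial positive definite sequence on $2V_P$ by zero to $P$. Each fully specified principal submatrix is block diagonal with respect to the classes modulo $2$, so it is positive definite. Hence $2V_P$ is Hamburger completable, and Theorem \ref{thm:main} applies. If $P\subset2\N_0^n$, then $P=2V_P$, which gives the converse.
\end{proof}

We now write indices as monomials. A pattern $P$ is a \emph{lower set} if it contains all divisors of its elements. Then $V=V_P$ is also a lower set. The variables that belong to $V$ induce a subgraph of $G_P$, whose connected components we call \emph{clusters}. For a cluster $I$, let $V_I$ consist of the monomials of $V$ in the variables of $I$, including $1$.

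\begin{thm}\label{thm:lower}
A finite lower set $P$ is Hamburger completable if and only if $G_P$ is chordal and the variables of each cluster $I$ can be named so that one of the following holds.
\begin{enumerate}
\item[(a)] $V_I$ has the form \eqref{eq:scroll}, and $t^{d_i+d_k-1}y_iy_k\in P$ whenever $d_i,d_k\ge1$.
\item[(b)] $V_I$ has the form \eqref{eq:veronese}.
\end{enumerate}
\end{thm}

Call $W\subset V$ \emph{convex} if $V\cap\conv W=W$. The proof of necessity rests on the following test.

\begin{lem}\label{lem:test}
Let $P$ be Hamburger completable and let $W\subset V$ be convex. Let $s$ be defined on the products $ab\in P$ with $a,b\in W$, and suppose that $[s_{ab}]$ is positive semidefinite on each clique in $W$. Then
\[
s_{ab}=\sum_\xi\xi_a\xi_b\qquad(a,b\in W,\ ab\in P)
\]
for finitely many vectors $\xi\in\R^W$, each satisfying $\xi_a\xi_b=\xi_c\xi_d$ whenever $ab=cd$.
\end{lem}

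\begin{proof}
Extend $s$ by zero to $P\cap\conv(2W)$. By Lemmas \ref{lem:dual} and \ref{lem:convex}, it is a limit of moment sequences of finitely atomic measures. Their Hankel matrices on $W$ have bounded diagonals. By Carath\'eodory's theorem, each is a sum of at most $|W|^2$ matrices $\xi\xi^T$ of the required kind. Pass to a convergent subsequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Sufficiency.} The vertices of the Newton polytope of a nonnegative polynomial are even. So by Lemma \ref{lem:dual}(iii) we may replace $P$ by $P\cap\conv(2V)$. This is the union of the sets $P_I=P\cap\conv(2V_I)$, apart from the trivial case $V=\{1\}$. Normalize the total mass to be $1$. Taking products of measures, we see that it suffices to treat one cluster.

In both cases (a) and (b), every lattice point of $\conv(2V_I)$ is a product of two elements of $V_I$. Moreover, every such product that is not in $P$ has only one factorization in $V_I$. In case (a) the missing products are among the $t^jy_iy_k$ with $i\ne k$ and either $d_id_k=0$ or $j=d_i+d_k$. In case (b) they are among $x^3y$, $xy^3$ and the products involving some $z_i$.

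Hence the positive definite completion on $V_I$ given by Theorem \ref{thm:chordal} is a Hankel matrix. By Theorem \ref{thm:hilbert} and Lemma \ref{lem:dual}, it has a representing measure.

\emph{Necessity.} The polynomials
\begin{gather*}
1+x^2y^2+y^2z^2+z^2x^2-4xyz,\\
x^2+y^4+x^4y^2-3x^2y^2,\qquad y^2+y^4+x^6-3x^2y^2
\end{gather*}
of Choi--Lam and Motzkin are nonnegative and are not sums of squares \cite{CL}. By Lemma \ref{lem:dual}(iii), $P$ contains none of their supports.

\emph{Step 1: the form of $V_I$.} We claim that $V_I$ contains no set $R$ of either of the following kinds:
\begin{itemize}
\item two coprime quadratic monomials, other than a pair $x^2,y^2$ with $xy\in V$;
\item three monomials $xy,yz,zx$ in distinct variables.
\end{itemize}
In the second case $xyz\notin P$, by the first polynomial above. In both cases $W=\{1\}\cup I\cup R$ is convex. The only products in $P$ with two factorizations in $W$ are the elements of $R$.

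Assign the vector $(1,0)$ to $1$, the vector $(0,1)$ to every variable in $I$, and vectors $(1,\theta_q)$ with distinct $\theta_q$ to the $q\in R$. Their inner products give a well-defined $s$, to which Lemma \ref{lem:test} applies. In each $\xi$, adjacent variables have equal coordinates. So all variables of $I$ have the same coordinate $\zeta$. Since $\xi_1\xi_q=\zeta^2$, the number $\xi_q\zeta$ does not depend on $q\in R$; this includes the case $\xi_1=0$, where $\zeta=0$. But if a variable $x$ divides $q$, then $xq\in P$ and $\sum_\xi\xi_q\zeta=s_{xq}=\theta_q$. This contradiction proves the claim.

It follows that either all quadratic monomials of $V_I$ are divisible by one variable $t$, or they are exactly $x^2,xy,y^2$. In the first case $V_I$ has the form \eqref{eq:scroll}. In the second case, the last two polynomials above and their images under $x\leftrightarrow y$ exclude all cubic monomials. Then $V_I$ has the form \eqref{eq:veronese}.

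\emph{Step 2: the condition in (a).} It is automatic for $i=k$. Suppose that it fails for some $i\ne k$, and let $j\le d_i+d_k-1$ be least with $t^jy_iy_k\notin P$. If $j\ge1$, choose $0\le l<d_i$ and $0\le m<d_k$ with $l+m=j-1$, and put
\[
W=\{t^ly_i,\ t^{l+1}y_i,\ t^my_k,\ t^{m+1}y_k\}.
\]
If $j=0$, then $i,k\ne0$, and we put $W=\{1,y_i,ty_i,y_k,ty_k\}$.

In both cases $W$ is convex and induces a connected subgraph of $G_P$. It has exactly one relation $ab=cd$, and this product is not in $P$. Let $\omega_a=2$, let $\omega=1$ on the rest of $W$, and put $s_{ww'}=\omega_w\omega_{w'}$. By connectedness, every $\xi$ in Lemma \ref{lem:test} is a multiple of $\omega$. But $\omega_a\omega_b\ne\omega_c\omega_d$, a contradiction.

\emph{Step 3: chordality.} Let $C$ be a chordless cycle of length at least four in $G_P$. If $a$ properly divides $b\in V$, then $a$ is adjacent to $b$ and to all other neighbors of $b$. So no element of $C$ divides another. In particular $1\notin C$, and $C$ lies in a single $V_I$.

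In case (a), $C$ contains at most one monomial $t^jy_i$ for each $i$. In case (b), its monomials in $x,y$ lie in one of $\{x,y\}$, $\{x,y^2\}$, $\{x^2,y\}$ and $\{x^2,xy,y^2\}$. Thus $W=V\cap\conv C$ equals $C$, except that $xy$ is added in case (b) if $x^2,y^2\in C$. The only possible relation in $W$ is $x^2\cdot y^2=(xy)^2$.

Choose an edge of $C$. Take the edge $\{x^2,y^2\}$ if $W\ne C$, and a different edge if $W=C$. Let $s$ equal $1$ on the squares of the elements of $C$ and on the products along all the other edges. Let it equal $0$ on the remaining products. This is well defined and satisfies the hypothesis of Lemma \ref{lem:test}. Every $\xi$ is constant along the other edges, and hence on $C$. So the value of $s$ on the chosen edge is $1$ rather than $0$. This contradiction completes the proof.
\end{proof}

\end{document}
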